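\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[square,numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of the Neyman-Pearson lemma for sublinear expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. Sun and Ji showed that an optimal test between two sublinear
expectations is a likelihood ratio test, even when no reference measure is
available. We prove their theorem in two short steps. One application of the
Mazur-Orlicz theorem turns the level constraint into a multiplier. Raising or
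lowering the optimal test on a measurable set then gives the likelihood ratio
inequalities. The argument does not estimate purely finitely additive parts,
does not distinguish whether the level is attained, and does not use the
classical Neyman-Pearson lemma. It also dispenses with the two assumptions
under which the theorem was first obtained.

\section{Introduction}

Suppose that a probability measure $P$ is to be tested against a probability
measure $Q$. A randomized test is a measurable function $X$ with values in
$[0,1]$, and one seeks the largest power $E_{Q}[X]$ subject to a bound
$E_{P}[X]\leq\alpha$ on the Type I error. According to the Neyman-Pearson
lemma, an optimal test equals $1$ where the likelihood ratio is above a certain
threshold and $0$ where it is below.

Many authors have carried this description over to composite hypotheses and
nonlinear expectations. Krafft and Witting \cite{KW} used Lagrange duality.
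Baumann \cite{Bau} showed by linear programming duality that least favourable
hypotheses exist among finitely additive set functions. Huber and Strassen
\cite{HS} treated $2$-alternating capacities. Cvitani\'{c} and Karatzas
\cite{CK}, Rudloff and Karatzas \cite{RK} and Gushchin \cite{Gu} described the
optimal tests for dominated families. Recently, Larsson, Ramdas and Ruf
\cite{LRR} used finitely additive set functions to decide when two arbitrary
families admit a nontrivial test.

For two sublinear expectations with no reference measure, Sun and Ji
\cite[Theorem 3.14]{SJ} obtained the likelihood ratio form with $P$ and $Q$
replaced by the countably additive parts of two finitely additive set
functions. Their proof, under two assumptions (H1) and (H2), has several
stages. They select $Q$ by the Mazur-Orlicz theorem and remove its purely
finitely additive part by modifying tests on small sets. They then separate two
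cases, according to whether all optimal tests attain the level. In the main
case they exchange objective and constraint, repeat the selection and the
removal for $P$, and invoke the classical lemma. Their later work on convex
expectations on $L^{\infty}(\mu)$ \cite{SJ2} also finds the two measures one
after the other and ends with two cases and the classical lemma. We know of no
other proof of the theorem of \cite{SJ}.

Our proof consists of Propositions \ref{multiplier} and \ref{comparison}. The
first says that every optimal test maximizes a linear functional
$E_{Q}-tE_{P}$ over all tests. This is duality of the kind found in
\cite{KW,Bau}. We prove it directly, combining the Mazur-Orlicz theorem, whose
use we take from \cite{SJ}, with the standard device of forming the maximum of
objective and constraint. The known obstacle to going further is that a
finitely additive set function may have no Hahn decomposition (see
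\cite[Remark 5.1]{RK}). The point of the second proposition is that the level
sets of the optimal test can be used instead. We have $Q\leq tP$ on all
measurable subsets of $\{X^{\ast}\leq1-\frac{1}{n}\}$. The countably additive
parts inherit this inequality, and for them we may let $n\rightarrow\infty$.
Hence the purely finitely additive parts never have to be removed from the
optimization problem. Describing an optimizer through the countably additive
part of a dual solution is also a familiar idea in utility maximization
\cite{CSW}.

Section 2 sets up the problem. Section 3 contains the whole proof. Section 4,
on which the proof does not depend, explains what (H1) and (H2) add.

\section{Problem Formulation}

We write $\mathcal{X}$ for the space of bounded measurable real functions on a
measurable space $(\Omega,\mathcal{F})$, and
$\mathcal{T}=\{X\in\mathcal{X}\mid0\leq X\leq1\}$ for the set of tests. All
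subsets of $\Omega$ considered below are measurable.

\begin{definition}
A sublinear expectation is a monotone, subadditive and positively homogeneous
map $\rho:\mathcal{X}\rightarrow\mathbb{R}$ with $\rho(c)=c$ for all constants
$c$. Its conjugate is $\bar{\rho}(\xi)=-\rho(-\xi)$.
\end{definition}

Subadditivity gives $\rho(\xi+c)=\rho(\xi)+c$. By a \emph{charge} we mean a
nonnegative finitely additive set function on $\mathcal{F}$ of total mass $1$;
a \emph{measure} is always countably additive. A linear functional $L\leq\rho$
is positive and has $L(1)=1$. By uniform approximation with simple functions,
it is the integral $E_{P}$ with respect to the charge $P(A)=L(I_{A})$.

Fix sublinear expectations $\rho_{1},\rho_{2}$ and a level $\alpha\in(0,1)$.
The sets of charges
\[
\mathcal{P}=\{P\mid E_{P}\leq\rho_{1}\},\qquad
\mathcal{Q}=\{Q\mid E_{Q}\leq\rho_{2}\}
\]
are nonempty by the Hahn-Banach theorem. Since the Type II error
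$\rho_{2}(1-X)$ equals $1-\bar{\rho}_{2}(X)$, testing $\rho_{1}$ against
$\rho_{2}$ amounts to the following.

\begin{problem}
\label{problem} Maximize $\bar{\rho}_{2}(X)$ over
$\mathcal{X}_{\alpha}=\{X\in\mathcal{T}\mid\rho_{1}(X)\leq\alpha\}$.
\end{problem}

Maximizers are called optimal tests. The value of the problem and the set of
least favourable alternatives are
\[
\gamma=\sup_{X\in\mathcal{X}_{\alpha}}\bar{\rho}_{2}(X),\qquad
\bar{\mathcal{Q}}=\Big\{Q\in\mathcal{Q}\;\Big|\;
\sup_{X\in\mathcal{X}_{\alpha}}E_{Q}[X]=\gamma\Big\}.
\]

The countably additive part of a charge $\mu$, in the sense of Yosida and
Hewitt \cite{YH}, is the largest measure below $\mu$. It is given by the
classical formula (see \cite[Chapter 10]{BR})
\begin{equation}
\hat{\mu}(A)=\inf\Big\{\sum_{n}\mu(A_{n})\;\Big|\;(A_{n})\text{ is a countable
partition of }A\Big\}. \label{ca}
\end{equation}
We include the verification. Clearly $0\leq\hat{\mu}\leq\mu$, and every measure
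below $\mu$ is below $\hat{\mu}$. Let $(C_{k})$ be a countable partition of
$A$. Joining nearly optimal partitions of the sets $C_{k}$ gives
$\hat{\mu}(A)\leq\sum_{k}\hat{\mu}(C_{k})$. Conversely, every countable
partition $(A_{n})$ of $A$ satisfies
$\sum_{n}\mu(A_{n})\geq\sum_{k}\sum_{n}\mu(A_{n}\cap C_{k})\geq
\sum_{k}\hat{\mu}(C_{k})$. So $\hat{\mu}$ is a measure.

In the notation of \cite{SJ}, we normalize these parts as
\[
\hat{Q}=\lambda Q^{c},\qquad\hat{P}=\tau P^{c},
\]
where $\lambda,\tau\in[0,1]$ and $Q^{c},P^{c}$ are probability measures
(arbitrary ones if the coefficient is zero). For $Q\in\bar{\mathcal{Q}}$, the
main theorem of \cite{SJ} describes the optimal tests of the reduced problem
\begin{equation}
\sup_{X\in\mathcal{X}_{\alpha}}E_{Q^{c}}[X], \label{reduced}
\end{equation}
and the description is then transferred to Problem \ref{problem}. We shall
obtain both statements at once.

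Besides the Radon-Nikodym theorem, we use only the following form of the
Hahn-Banach theorem (see \cite[Lemma 1.6]{Simons}).

\medskip\noindent\textbf{Mazur-Orlicz theorem.} \emph{Let $S$ be a real-valued
sublinear functional on a real vector space, and let $C$ be a nonempty convex
subset. There is a linear functional $L\leq S$ with $\inf_{C}L=\inf_{C}S$.}

\section{Properties and representation of optimal tests}

\subsection{Two properties of optimal tests}

We begin by replacing the level constraint with a multiplier.

\begin{proposition}
\label{multiplier} There are $P\in\mathcal{P}$, $Q\in\mathcal{Q}$ and
$t\in[0,\infty)$ such that
\begin{equation}
E_{Q}[X]-tE_{P}[X]\leq\gamma-t\alpha\quad\text{for all }X\in\mathcal{T},
\label{lagrange}
\end{equation}
with equality for every optimal test of Problem \ref{problem}.
\end{proposition}

\begin{proof}
The functional $S(\xi_{1},\xi_{2})=\max\{\rho_{1}(\xi_{1}),\rho_{2}(\xi_{2})\}$
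is sublinear on $\mathcal{X}\times\mathcal{X}$. By the definition of $\gamma$,
every $X\in\mathcal{T}$ satisfies
\[
S(X-\alpha,\gamma-X)=\max\{\rho_{1}(X)-\alpha,\;\gamma-\bar{\rho}_{2}(X)\}\geq0,
\]
with equality if $X$ is optimal. The pairs $(X-\alpha,\gamma-X)$,
$X\in\mathcal{T}$, form a convex set. Hence the Mazur-Orlicz theorem gives
linear functionals $L_{1},L_{2}$ on $\mathcal{X}$ with
$L_{1}(\xi_{1})+L_{2}(\xi_{2})\leq S(\xi_{1},\xi_{2})$ and
\begin{equation}
L_{1}(X-\alpha)+L_{2}(\gamma-X)\geq0\quad\text{for all }X\in\mathcal{T}.
\label{separation}
\end{equation}
For optimal $X$ this is an equality, because $S$ vanishes at the corresponding
pair.

Put $a_{i}=L_{i}(1)$. Setting one argument of $S$ equal to zero shows that
$L_{i}(\eta)\leq0$ whenever $\rho_{i}(\eta)\leq0$. The choices $\eta=-1$ and
$\eta=\xi-\rho_{i}(\xi)$ give $a_{i}\geq0$ and
$L_{i}(\xi)\leq a_{i}\rho_{i}(\xi)$ for all $\xi$. Therefore $L_{1}=a_{1}E_{P}$
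and $L_{2}=a_{2}E_{Q}$ for some $P\in\mathcal{P}$ and $Q\in\mathcal{Q}$. (If
$a_{i}=0$, then $L_{i}=0$ and any member of the set will do.)

Finally, $S(-1,-1)=-1$ gives $a_{1}+a_{2}\geq1$, and (\ref{separation}) at
$X=0$ gives $a_{2}\gamma\geq a_{1}\alpha$. Together these force $a_{2}>0$.
Divide (\ref{separation}) by $a_{2}$ and put $t=a_{1}/a_{2}$.
\end{proof}

For $X\in\mathcal{X}_{\alpha}$, (\ref{lagrange}) yields
$\bar{\rho}_{2}(X)\leq E_{Q}[X]\leq\gamma$. So this $Q$ belongs to
$\bar{\mathcal{Q}}$, which is therefore nonempty.

With the constraint gone, a maximizer can be perturbed freely within
$\mathcal{T}$.

\begin{proposition}
\label{comparison} Let $P,Q$ be charges and $t\in[0,\infty)$. If $X^{\ast}$
maximizes $E_{Q}-tE_{P}$ over $\mathcal{T}$, then
\[
\hat{Q}(A)\leq t\hat{P}(A)\ \text{ for }A\subset\{X^{\ast}<1\},\qquad
\hat{Q}(A)\geq t\hat{P}(A)\ \text{ for }A\subset\{X^{\ast}>0\}.
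\]
\end{proposition}

\begin{proof}
Let $A\subset D_{n}:=\{X^{\ast}\leq1-\frac{1}{n}\}$. Then
$X^{\ast}+\frac{1}{n}I_{A}\in\mathcal{T}$, so maximality gives
$Q(A)\leq tP(A)$. The same holds for each piece of a partition of $A$, and
hence $\hat{Q}(A)\leq t\hat{P}(A)$ by (\ref{ca}). Since $\hat{Q},\hat{P}$ are
measures and $D_{n}\uparrow\{X^{\ast}<1\}$, the first inequality follows. The
second follows in the same way from the tests $X^{\ast}-\frac{1}{n}I_{A}$ with
$A\subset\{X^{\ast}\geq\frac{1}{n}\}$.
\end{proof}

\subsection{Representation of optimal tests}

It remains to express these inequalities through densities. Part (i) below is
the main theorem of \cite{SJ}, without (H1) and (H2). Part (ii) is the
conclusion drawn there for the original problem. As in \cite{SJ}, for
$\kappa=+\infty$ the sets $\{\kappa H>G\}$ and $\{\kappa H=G\}$ are read as
$\{H>0\}$ and $\{H=0\}$. Thus they are always $\{H>G/\kappa\}$ and
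$\{H=G/\kappa\}$.

\begin{theorem}
\label{main} Let $Q\in\bar{\mathcal{Q}}$, with $\hat{Q}=\lambda Q^{c}$.

(i) There are $P\in\mathcal{P}$, with $\hat{P}=\tau P^{c}$, and
$\kappa\in(0,+\infty]$ such that every optimal test $X^{\ast}$ of
(\ref{reduced}) satisfies
\begin{equation}
X^{\ast}=I_{\{\kappa H>G\}}+BI_{\{\kappa H=G\}}\quad K\text{-a.s.}
\label{form}
\end{equation}
for some measurable $B:\Omega\rightarrow[0,1]$. Here
$K=\frac{1}{2}(P^{c}+Q^{c})$, $H=dQ^{c}/dK$ and $G=dP^{c}/dK$.

(ii) If $\lambda>0$, that is, if $Q$ determines $Q^{c}$, then the same holds
for the optimal tests of Problem \ref{problem}, possibly with other $P$ and
$\kappa$.
\end{theorem}

\begin{proof}
Put $R=Q^{c}$, $r=1$ for (i), and $R=Q$, $r=\lambda$ for (ii). Then
$\hat{R}=rQ^{c}$ with $r>0$, and each test $X^{\ast}$ in question maximizes
$E_{R}$ over $\mathcal{X}_{\alpha}$. For (ii), the reason is that
$E_{Q}[X^{\ast}]\geq\bar{\rho}_{2}(X^{\ast})=\gamma$ and
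$Q\in\bar{\mathcal{Q}}$.

Apply Proposition \ref{multiplier} with $E_{R}$ in place of $\rho_{2}$. The
only linear functional below $E_{R}$ is $E_{R}$ itself. So we obtain
$P\in\mathcal{P}$ and $t\geq0$ such that every such $X^{\ast}$ maximizes
$E_{R}-tE_{P}$ over $\mathcal{T}$. By Proposition \ref{comparison}, $K$-a.s.,
\[
rH\leq t\tau G\ \text{ on }\{X^{\ast}<1\},\qquad
rH\geq t\tau G\ \text{ on }\{X^{\ast}>0\}.
\]
Define $\kappa\in(0,+\infty]$ by $1/\kappa=t\tau/r$. Then, $K$-a.s.,
$X^{\ast}=1$ on $\{H>G/\kappa\}$ and $X^{\ast}=0$ on $\{H<G/\kappa\}$. This is
(\ref{form}) with $B=X^{\ast}$.
\end{proof}

\begin{remark}
The origin of $P^{c}$ matters, since (\ref{form}) alone would hold trivially
with $P^{c}=Q^{c}$ and $\kappa=1$. In Theorem \ref{main}, $P^{c}$ comes from
one charge $P\in\mathcal{P}$ which serves for all optimal tests. This charge is
least favourable: by (\ref{lagrange}), applied to $R$, weakening the constraint
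$\rho_{1}(X)\leq\alpha$ to $E_{P}[X]\leq\alpha$ does not increase the supremum
of $E_{R}$.

Moreover, $\kappa=+\infty$ forces $X^{\ast}=1$ $Q^{c}$-a.s., and then
(\ref{form}) does not depend on the choice of $P^{c}$. So as soon as one
optimal test has $E_{Q^{c}}[X^{\ast}]<1$, we automatically have
$\kappa<+\infty$, $t>0$ and $\tau>0$.
\end{remark}

\section{Results under the assumptions of Sun and Ji}

The assumptions made in \cite{SJ} require, for each sequence
$A_{n}\downarrow\emptyset$:

\medskip
(H1) if $\lim_{n}\rho_{2}(I_{A_{n}})>0$, then $\lim_{n}\rho_{1}(I_{A_{n}})=0$;

(H2) $\lim_{n}\rho_{i}(I_{A_{n}})<1$ for $i=1,2$.
\medskip

The purpose of (H2) is to exclude $\lambda=0$ and $\tau=0$. The decompositions
considered in \cite{SJ} have the form $Q=\lambda Q^{c}+(1-\lambda)Q^{p}$, where
$Q^{p}$ is a charge with $Q^{p}(A_{n})=1$ along some sequence
$A_{n}\downarrow\emptyset$. Any such decomposition agrees with our notation,
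because
\[
\lambda Q^{c}(A)\leq\hat{Q}(A)=\lim_{n}\hat{Q}(A\setminus A_{n})
\leq\lim_{n}Q(A\setminus A_{n})=\lambda Q^{c}(A).
\]
It also gives $\rho_{2}(I_{A_{n}})\geq1-\lambda$, so that $\lambda>0$ under
(H2). The condition in Theorem \ref{main}(ii) is therefore met in the setting
of \cite{SJ}.

The purpose of (H1) is to pass from Problem \ref{problem} to (\ref{reduced})
\cite[Corollary 3.9]{SJ}. We have not needed this step, but we give a short
proof of it. It shows that under (H1) the $P$ and $\kappa$ of Theorem
\ref{main}(i) also serve in (ii).

\begin{proposition}
Assume (H1), and let $Q\in\bar{\mathcal{Q}}$ have $\lambda>0$. Then every
optimal test $X^{\ast}$ of Problem \ref{problem} is optimal for
(\ref{reduced}).
\end{proposition}

\begin{proof}
We have seen that $X^{\ast}$ maximizes $E_{Q}$ over $\mathcal{X}_{\alpha}$.
This settles the case $\lambda=1$, where $Q=Q^{c}$. Otherwise let
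$0<\varepsilon<1-\lambda$. By (\ref{ca}), there is a partition $(C_{k})$ of
$\Omega$ with $\sum_{k}Q(C_{k})\leq\lambda+\varepsilon$. The sets
$A_{n}=\bigcup_{k>n}C_{k}$ decrease to $\emptyset$, and
$\rho_{2}(I_{A_{n}})\geq Q(A_{n})\geq1-\lambda-\varepsilon>0$. Hence
$\rho_{1}(I_{A_{n}})\rightarrow0$ by (H1).

Given $X\in\mathcal{X}_{\alpha}$, the test
$Y_{n}=(1-\varepsilon)XI_{\Omega\setminus A_{n}}+I_{A_{n}}$ satisfies
$\rho_{1}(Y_{n})\leq(1-\varepsilon)\alpha+\rho_{1}(I_{A_{n}})\leq\alpha$ for
large $n$. Since $Q-\lambda Q^{c}$ is nonnegative and has mass $1-\lambda$,
\[
\lambda E_{Q^{c}}[X^{\ast}]+1-\lambda\geq E_{Q}[X^{\ast}]\geq E_{Q}[Y_{n}]
\geq(1-\varepsilon)\lambda E_{Q^{c}}[XI_{\Omega\setminus A_{n}}]
+1-\lambda-\varepsilon.
\]
Letting $n\rightarrow\infty$ and then $\varepsilon\rightarrow0$ gives
$E_{Q^{c}}[X^{\ast}]\geq E_{Q^{c}}[X]$.
\end{proof}

Without (H1) this reduction can fail, although the representation remains
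valid.

\begin{example}
Let $\Omega=\{1,2,\dots\}$, let $\mathcal{F}$ consist of all subsets, and let
$U$ be a charge vanishing on finite sets. Take $\alpha=\frac{1}{2}$,
$\rho_{1}=E_{P}$ and $\rho_{2}=E_{Q}$, where
\[
P=\tfrac{1}{3}\delta_{1}+\tfrac{1}{3}\delta_{2}+\tfrac{1}{3}U,\qquad
Q=\tfrac{1}{2}\delta_{1}+\tfrac{1}{6}\delta_{2}+\tfrac{1}{3}U.
\]
The sets $A_{n}=\{n,n+1,\dots\}$ violate (H1). Since
$E_{Q}[X]=E_{P}[X]+\frac{1}{6}(X(1)-X(2))$, the optimal tests of Problem
\ref{problem} are those with $X(1)=1$, $X(2)=0$ and $E_{U}[X]=\frac{1}{2}$.
They satisfy (\ref{form}) with $\kappa=1$,
$P^{c}=\frac{1}{2}\delta_{1}+\frac{1}{2}\delta_{2}$ and
$Q^{c}=\frac{3}{4}\delta_{1}+\frac{1}{4}\delta_{2}$. None of them is optimal
for (\ref{reduced}): their power under $Q^{c}$ is $\frac{3}{4}$, whereas
$I_{\{1\}}+\frac{1}{2}I_{\{2\}}\in\mathcal{X}_{\alpha}$ has power
$\frac{7}{8}$.
\end{example}

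\end{document}
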